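# The Exact Generalization Exponent of Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Split Learning (SL) trains a network whose layers are divided between clients and a server. Stability bounds are available for its sequential form (SSL) and its two federated forms (SFL-V1 and SFL-V2). They do not determine how fast the generalization error grows, and for the shared server of SFL-V2 they require equal weights and full participation. We determine the worst-case growth for every cut, participation law, choice of averaging weights and range of layerwise curvatures. It is governed by one explicit number $\Lambda$. With harmonic step sizes $\eta_0/t$, the error after $T$ rounds on $n$ samples is $\Theta(T^{\eta_0\Lambda}/n)$, $\Theta(\log T/n)$ or $\Theta(1/n)$ according as $\Lambda$ is positive, zero or negative. No bound on gradients or heterogeneity is needed. On convex losses, $\Lambda=0$ for SSL and SFL-V1. For SFL-V2, unequal weights or averaging over a randomly sized cohort make $\Lambda$ positive. With unequal weights, polynomial growth persists for convex Lipschitz losses, and we find its exponent as well. Rescaling the server step removes the effect.

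## 1 Introduction

Split Learning lets devices train a model that is too large for any one of them, without releasing their data. In SSL (Gupta & Raskar, 2018), the whole model is relayed from client to client. In SFL-V1 (Thapa et al., 2022), each client trains its own copy and the copies are averaged. SFL-V2, from the same work, mixes the two: the client-side layers are averaged, while a single server-side model is updated by one client after another.

The manuscript *Stability and Generalization of Split Learning: Sequential and Federated*, cited below as SGSL, states four generalization bounds, for SSL and SFL on convex and non-convex losses. They involve a heterogeneity constant and the largest gradient along the trajectory. SGSL asserts that SFL-V2 needs no separate analysis, and it leaves the role of the cut open. Liang et al. (2026) prove cut-dependent upper bounds for all three protocols, with equal weights and full participation. Their non-convex bounds require the total step size to stay bounded.

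We replace the four bounds of SGSL by one two-sided theorem that also covers SFL-V2. The key quantity is the pair of weights with which a gradient enters the two sides of the cut. If their ratio is the same at every step, training is a preconditioned gradient method. If the ratio varies, the protocol can amplify perturbations even on convex losses, however small the steps are. We compute the rate of this amplification exactly.

**Our Contributions.**

- *The exact exponent.* Theorem 4.1 gives upper and lower bounds on the generalization error with the same exponent $\Lambda$, for every horizon and every sample size.
- *When convex training is unstable.* Theorem 4.2 characterizes when $\Lambda>0$. With $M$ clients, the largest convex exponent has order $\beta M^{1/3}$. Random dropouts can make it positive even for identically distributed clients.
- *A remedy.* Theorem 4.3 gives a convex bound with explicit constants, and a server step rule that removes the amplification.
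- *Bounded gradients.* For convex Lipschitz losses and unequal weights, Theorem 4.4 shows that the exponent of $T$ is exactly $\eta_0\Lambda/(1+\eta_0\Lambda)$.

Table 1: Generalization results for split learning.

| Work | Protocols analyzed | Weights and cohorts in SFL-V2 | Worst-case bounds |
|---|---|---|---|
| SGSL | SSL, V1 | not analyzed separately | upper (see Remark 4.2) |
| Liang et al. (2026) | SSL, V1, V2 | equal weights, all clients | upper |
| **This paper** | SSL, V1, V2 | any weights, any i.i.d. cohorts | upper and lower, same exponent |

## 2 Related Work

**Split Learning.** Li & Lyu (2023) and Han et al. (2024) study the convergence of SSL and SFL. Dachille et al. (2024) show that SFL-V1 does not depend on the cut and observe that SFL-V2 does. The closest work is Liang et al. (2026). They control equal-weight SFL-V2 in a norm that gives the client block weight $M$, and the proof of Theorem 4.3 extends their norm. Charles & Rush (2022) exhibit non-gradient dynamics in federated averaging. Those arise from local steps, whereas ours are already present at first order in the step size.

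**Stability and Generalization.** We use on-average model stability (Lei & Ying, 2020) and the non-expansiveness and burn-in arguments of Hardt et al. (2016). Sun et al. (2023) and Lei et al. (2025) apply these tools to local SGD. Nikolakakis et al. (2023) prove matching convex bounds for arbitrary mini-batch schedules. For smooth non-convex losses and steps $c/(\beta t)$, they obtain a lower bound of order $T^{\log(1+c)}/n$. Our statements for SSL and SFL-V1 refine these known results. The main novelty is the general exponent and its consequences for the shared server.

Several proof ideas come from elsewhere. Combining sector bounds with quadratic Lyapunov functions is standard in control (Lessard et al., 2016), as is the exactness of diagonal certificates for positive systems (Colombino & Smith, 2016). Attia & Koren (2021) prove instability by placing curvature along a trajectory. Hard instances that store the sample in the iterate appear in Schliserman et al. (2025). The tensor-product map in Appendix C.4 is that of Stoudenmire & Schwab (2016).

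## 3 Preliminaries

Section 3.1 defines the errors, and Section 3.2 writes the three protocols as one algorithm.

### 3.1 Problem Setup

Client $j\in[M]$ holds $N_j$ samples $Z_{ij}\sim\mathcal D_j$. All samples are independent. We write $S$ for the full dataset and $n=\sum_jN_j$ for its size. The risks are
$$R_j(\omega)=\mathbb E_{Z\sim\mathcal D_j}f(\omega;Z),\qquad R=\sum_j\frac{N_j}{n}R_j,\qquad R_S(\omega)=\frac1n\sum_{i,j}f(\omega;Z_{ij}).$$

**Definition 3.1.** Let $\mathcal A(S)=\omega^{(T)}$ be the output, and let $S^{(ij)}$ be $S$ with $Z_{ij}$ redrawn independently. The *generalization error* and the *on-average model stability* are
$$\epsilon_{\rm gen}=\mathbb E[R(\mathcal A(S))-R_S(\mathcal A(S))],\qquad \epsilon_{\rm stab}=\frac1n\sum_{i,j}\mathbb E\|\mathcal A(S)-\mathcal A(S^{(ij)})\|.$$
Compared runs share all algorithmic randomness.

### 3.2 Algorithm

The model has layers $\omega_1,\dots,\omega_L$. The first $L_c$ layers, denoted $x$, are *replicated*. The others, denoted $y$, are *shared*. Round $t$ proceeds as follows, with all random choices independent of the data and of earlier rounds.

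**Participation.** A cohort $\mathcal C\subseteq[M]$ is drawn from a fixed law and put in uniformly random order. It is nonempty with positive probability. Each member receives a copy $x_j=x^{(t)}$.

**Local updates.** For each $j\in\mathcal C$ and $0\le k<K$, step $(j,k)$ picks a sample $Z$ of client $j$ uniformly at random and sets
$$(x_j,y)\leftarrow(x_j,y)-\eta^{(t,k)}\nabla f(x_j,y;Z).$$
The steps run either client by client, or sweep by sweep (all steps with $k=0$, then all with $k=1$, and so on).

**Aggregation.** The shared layers keep their final value, and
$$x^{(t+1)}=x^{(t)}+\sum_{j\in\mathcal C}c_j(\mathcal C)\,(x_j-x^{(t)}),\qquad c_j(\mathcal C)>0,\quad\sum_{j\in\mathcal C}c_j(\mathcal C)\le1 .$$
This includes the fixed weights of SGSL and weights normalized over the cohort.

#### 3.2.1 Sequential Split Learning (SSL)

SSL relays every layer, so it is the case $L_c=0$, wherever the physical cut lies.

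#### 3.2.2 Split Federated Learning (SFL)

SFL-V1 averages every layer, so it is the case $L_c=L$. SFL-V2 with cut layer $L_c$ is the case $0<L_c<L$.

Number the steps of a round $i=1,2,\dots$, with labels $(j_i,k_i)$, step sizes $\eta_i$ and gradients $g_i$. In all three protocols,
$$\omega^{(t+1)}=\omega^{(t)}-\sum_i\eta_iP_ig_i,\qquad P_i=\operatorname{diag}\big(c_{j_i}(\mathcal C)I_x,\ I_y\big).\tag{1}$$
Put $\bar c=\mathbb E\sum_{j\in\mathcal C}c_j(\mathcal C)$ and $\bar m=\mathbb E|\mathcal C|$. Then
$$\bar P:=\frac1K\mathbb E\sum_iP_i=\operatorname{diag}(\bar cI_x,\bar mI_y),$$
and we write $\bar p_\ell$ for its value on layer $\ell$. In the notation of SGSL, $\bar c=q$ and $\bar m=\tilde M$.

## 4 Theoretical Analysis

We state the assumptions in Section 4.1 and the results in Section 4.2. Section 4.3 interprets them.

### 4.1 Assumption

**Assumption 4.1** (Layerwise curvature). There are numbers $\mu_\ell<\beta_\ell$ such that, for every $z$, the loss $f(\cdot;z)$ is differentiable and both
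$$f(\omega;z)-\tfrac12\sum_\ell\mu_\ell\|\omega_\ell\|^2\qquad\text{and}\qquad\tfrac12\sum_\ell\beta_\ell\|\omega_\ell\|^2-f(\omega;z)$$
are convex. We put $\beta=\max_\ell\max(|\mu_\ell|,|\beta_\ell|)$.

**Assumption 4.2** (Bounded noise). For every $\omega$ and every possible sample $z$ of client $j$, $\|\nabla f(\omega;z)-\nabla R_j(\omega)\|\le\sigma$.

*Remark 4.1.* The *convex case* is $\mu_\ell=0$, $\beta_\ell=\beta$. The *non-convex case* is $\mu_\ell=-\beta$, $\beta_\ell=\beta$. These are the two classes of $\beta$-smooth losses in SGSL.

SGSL bounds the gradient variance over a client's dataset by $\sigma^2$. Required of all datasets of size $N\ge2$, this is equivalent to Assumption 4.2 up to a factor of $3$ in $\sigma$. For the nontrivial direction, apply it to a dataset split as evenly as possible between two values $z,z'$. We make no assumption on heterogeneity.

### 4.2 Stability and Generalization

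Define the diagonal matrices
$$\mathbf A=\operatorname{diag}\Big(\frac{\beta_\ell+\mu_\ell}2\Big),\qquad\mathbf B=\operatorname{diag}\Big(\frac{\beta_\ell-\mu_\ell}2\Big).$$
Let $\hat c_i$ be the conditional expectation of $c_{j_i}(\mathcal C)$ given the labels of steps $1,\dots,i$, and put $\hat P_i=\operatorname{diag}(\hat c_iI_x,I_y)$. If the weights do not depend on the cohort, then $\hat P_i=P_i$.

**Definition 4.1** (Generalization exponent). Let $h(u)=\frac1K\mathbb E\sum_i\|\mathbf B\hat P_iu\|$ and $\lambda_0=\max_\ell(-\mu_\ell\bar p_\ell)$. Then
$$\Lambda=\min\big\{\lambda\ge\lambda_0:\ h(u)\le\|(\lambda I+\mathbf A\bar P)u\|\ \text{ for all }u\big\}.\tag{2}$$

Both sides depend only on the norms of the layers of $u$, so it suffices to test $u\in\mathbb R^L$.

Let $\mathcal G_T$ be the supremum of $\epsilon_{\rm gen}$ over all layer widths, initial points, distributions and losses satisfying Assumptions 4.1 and 4.2. Put
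$$s_t=\sum_{k<K}\eta^{(t,k)},\qquad\tau_T=\sum_{t<T}s_t,\qquad V_T=\sum_{t<T}s_t^2,\qquad\Phi_\lambda(\tau)=\int_0^\tau e^{\lambda r}\,dr .$$

**Theorem 4.1** (Stability and generalization of SSL and SFL). *Let $\eta^{(t,k)}=\eta_0(tK+k+k_0)^{-\alpha}$ with $0<\alpha\le1$ and $k_0\ge1$. For the lower bound, assume also that $\beta\eta^{(0,0)}\le1/2$. Then for all $T\ge1$,*
$$\frac{e^{-CV_T}}{C}\cdot\frac{\sigma^2}{n}\,\Phi_\Lambda(\tau_T)\ \le\ \mathcal G_T\ \le\ Ce^{CV_T}\cdot\frac{\sigma^2}{n}\,\Phi_\Lambda(\tau_T).$$
*The same bounds hold for the supremum of $\sigma\epsilon_{\rm stab}$. The constant $C$ depends on the protocol (including $M$ and $K$), the curvature bounds and $(\eta_0,k_0,\alpha)$. It does not depend on $T$, $\sigma$ or the sample sizes.*

*Proof.* See Appendix C.1. □

**Corollary 4.1** (The two schedules of SGSL). *Under the conditions of Theorem 4.1, let $T\ge2$.*

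*(i) For harmonic decay ($\alpha=1$),*
$$\mathcal G_T\asymp\frac{\sigma^2}{n}\cdot\begin{cases}T^{\eta_0\Lambda},&\Lambda>0,\\ \log T,&\Lambda=0,\\ 1,&\Lambda<0.\end{cases}$$

*(ii) For square-root decay ($\alpha=1/2$) and $\Lambda>0$,*
$$\log(n\mathcal G_T/\sigma^2)=2\eta_0\Lambda\sqrt{TK}+O(\log T).$$

*Proof.* In (i), $\tau_T=\eta_0\log T+O(1)$ and $V_T=O(1)$. In (ii), $\tau_T=2\eta_0\sqrt{TK}+O(1)$ and $V_T=O(\log T)$. □

Call a protocol *balanced* if it is SSL, SFL-V1, or SFL-V2 with all $\hat c_i$ equal to one constant.

**Theorem 4.2** (Values of the exponent).

*(i) Every balanced protocol has $\Lambda=\max_\ell(-\mu_\ell\bar p_\ell)$.*

*(ii) In the non-convex case, $\Lambda=\beta\bar c$ for SFL-V1, and $\Lambda=\beta\bar m$ for SSL and for every SFL-V2 protocol.*

*(iii) In the convex case, $\Lambda=0$ if the protocol is balanced. Otherwise $0<\Lambda\le\frac\beta2M^{1/3}$. For SFL-V2 with full participation and some $c_j\ge1/2$, we have $\Lambda\ge\frac\beta4(M^{1/3}-2)$.*

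*(iv) Consider convex SFL-V2 in which $M\ge2$ clients join independently with probability $q\in(0,1)$, and $c_j(\mathcal C)=1/|\mathcal C|$. Then $\Lambda>0$, and the lower bound of Theorem 4.1 holds with $\mathcal D_1=\dots=\mathcal D_M$. In sweep order, with $q,K$ fixed and $M\to\infty$,*
$$\Big(\frac{K-1}K-o(1)\Big)\frac{\beta(1-q)}{4qM}\le\Lambda\le(1+o(1))\frac{\beta(1-q)}{4qM}.$$

*Proof.* See Appendix C.2. □

The next result has explicit constants and allows the server to adjust its step size.

**Theorem 4.3** (Explicit bounds in the convex case). *Consider the convex case with arbitrary positive step sizes, the largest being $\eta_{\max}<2/\beta$.*

*(i) For SSL, $\mathcal G_T=\sigma^2\bar m\tau_T/n$. For SFL-V1, $\mathcal G_T=\sigma^2\bar c\,\tau_T/n$.*

*(ii) In SFL-V2, let the server multiply its step size by $\rho_j(\mathcal C)\in(0,1]$ when it serves client $j$. The standard protocol has $\rho_j=1$. Fix $\theta\ge1$ and put*
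$$r_j=\frac{\theta c_j}{\rho_j}-1,\qquad r_+=\max\Big\{0,\max_{j,\mathcal C}r_j\Big\},\qquad\chi^2=\frac1\theta\,\mathbb E\sum_{j\in\mathcal C}\rho_jr_j^2 .$$
*If $\gamma:=2/\beta-\eta_{\max}-r_+\max_ts_t>0$, then*
$$\mathcal G_T\le\sqrt{1+r_+}\;\frac{\sigma^2\bar m}{n}\;\Phi_{\chi^2/(2\gamma)}(\tau_T).$$

*(iii) Let $c_{\max}=\max_{j,\mathcal C}c_j(\mathcal C)$. The rule $\rho_j=c_j/c_{\max}$ gives $\mathcal G_T\le\sigma^2\bar m\tau_T/n$ for all weights and participation laws.*

*Proof.* See Appendix C.3. □

The hard instances for Theorem 4.1 have unbounded gradients. Bounding the gradients lowers the exponent, but it remains positive.

**Theorem 4.4** (Bounded or Lipschitz losses). *Take harmonic step sizes and $T\ge2$, and suppose $a:=\eta_0\Lambda>0$. Here $C$ may also depend on $\sigma$ and $G$.*

*(i) Under Assumptions 4.1 and 4.2, losses with values in $[0,1]$ satisfy $\epsilon_{\rm gen}\le CT^{a/(1+a)}/n$. Under Assumption 4.1, $G$-Lipschitz losses satisfy $\epsilon_{\rm gen}\le CT^{a/(1+a)}\log T/n$.*

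*(ii) Consider convex SFL-V2 with full participation and weights that are not all equal, and fix $G>0$. For all sufficiently large $T$ and all $N_j\ge T^3$, some convex, $\beta$-smooth, $G$-Lipschitz instance has*
$$\epsilon_{\rm gen}\ge\frac{T^{a/(1+a)}}{Cn\log^{20}T}.$$

*Proof.* See Appendix C.4. □

### 4.3 Discussion

*Remark 4.2* (Comparison with SGSL). The convex bounds of SGSL (its Theorems 4.3 and 4.5) stay bounded in $T$ under harmonic decay. They cannot hold as stated. Take $f(\omega;z)=-\sigma z\omega$ with uniform signs $z$. Their constant $A_\star$ is at most $3\sigma^2$, while the error has order $\sigma^2\log T/n$ for both the last and the averaged iterate (Appendix C.3). The loss can be made nonnegative by flattening its decreasing end beyond the range of the iterates and adding a constant. The gap in their proof is a cross term omitted in their Equations (3) and (36).

For bounded non-convex losses and $\eta_0=1$, SGSL states the exponent $2\beta/(1+2\beta)$. For SFL-V1, Theorem 4.4(i) lowers it to $q\beta/(1+q\beta)$, which at $q=1$ is the exponent of Sun et al. (2023). For SSL we obtain $\tilde M\beta/(1+\tilde M\beta)$, which is larger than their value when $\tilde M>2$. Their Equation (18) counts the expansion once per round, although each client in the chain incurs it.

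*Remark 4.3* (Choosing the cut). For balanced SFL-V2,
$$\Lambda=\max\Big\{\bar c\max_{\ell\le L_c}(-\mu_\ell),\ \bar m\max_{\ell>L_c}(-\mu_\ell)\Big\}.$$
Suppose some layers have $\mu_\ell<0$. Placing all of them on the client side gives the exponent of SFL-V1, which is smaller than that of SSL by the factor $\bar m/\bar c$. Those layers also move more slowly by this factor, so the comparison concerns the generalization error and not the test error.

*Remark 4.4* (Weights and participation). SFL-V1 and SFL-V2 are not interchangeable. Suppose $M>216$ clients all participate and one has weight $1/2$. Then the *convex* exponent of SFL-V2 exceeds the *non-convex* exponent of SFL-V1. On convex losses, dropouts cause no amplification under the fixed weights $1/M$. It is renormalization over the cohort that creates the positive exponent in Theorem 4.2(iv).

## 5 Conclusion

The number $\Lambda$ in (2) determines the worst-case growth of the generalization error in all three split learning protocols. On convex losses it vanishes exactly for balanced protocols. Matching the server step to the aggregation weights removes the amplification in every other case.

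**Limitation.** The two constants in Theorem 4.1 are not matched in their dependence on $M$ and $K$. Under square-root decay, the two bounds differ by a power of $T$. The hard instances are abstract losses, not trained networks. The instance for cohort-dependent weights starts far from the optimum. The Lipschitz instance needs exponential dimension and $N_j\ge T^3$. Instance-dependent bounds, such as those of Liang et al. (2026), can be smaller on benign problems. We do not bound the optimization error and report no experiments.

# Appendix

## A Notations

The symbols $C$, $O(\cdot)$ and $\asymp$ hide constants of the kind allowed in the theorem being proved. The index $\iota$ runs over all $n$ samples.

The *view* of step $i$ is $\nu_i=(j_i,k_i,J_i)$, where $J_i=\{j_1,\dots,j_i\}$. The weight $\hat c_i$ is a function of the view. In sweep order with $k_i\ge1$, this holds because $J_i=\mathcal C$. Otherwise the labels reveal only that the order starts with a given arrangement of $J_i$. Given $\mathcal C\supseteq J_i$, this event has probability $(|\mathcal C|-|J_i|)!/|\mathcal C|!$ for every arrangement.

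For the schedules of Theorem 4.1, the mean value theorem and $\alpha\le1$ give
$$|\eta^{(t,k)}-s_t/K|\le Ks_t^2/\eta_0,\qquad s_t/K^2\le\eta^{(t,k)}\le s_t\le s_0 .\tag{3}$$
Comparing each term with the integral over an interval of length $s_t\le s_0$ gives
$$\sum_{t<T}s_te^{\Lambda(\tau_T-\tau_{t+1})}\asymp\Phi_\Lambda(\tau_T).\tag{4}$$

We use two standard facts. First, a convex $\beta$-smooth function satisfies
$$\langle\nabla f(w)-\nabla f(w'),w-w'\rangle\ge\beta^{-1}\|\nabla f(w)-\nabla f(w')\|^2 .$$
Second, if $\varphi$ is differentiable and both $\frac12\|w\|^2\pm\varphi(w)$ are convex, then $\nabla\varphi$ is $1$-Lipschitz.

## B Technical Lemmas

For a sample $\iota$ of client $j$, let $\omega_\iota^{(t)}$ be the run in which $f(\cdot;Z_\iota)$ is replaced by $R_j$. Put $\delta_t=\sum_\iota\mathbb E\|\omega^{(t)}-\omega_\iota^{(t)}\|$.

**Lemma B.1.** *Under Assumption 4.2, $|\epsilon_{\rm gen}|\le\sigma\delta_T/n$ and $|\epsilon_{\rm gen}|\le\sigma\epsilon_{\rm stab}\le2\sigma\delta_T/n$.*

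*Proof.* The function $\tilde f_\iota=f(\cdot;Z_\iota)-R_j$ is $\sigma$-Lipschitz. It has mean zero at any point independent of $Z_\iota$. Hence
$$\epsilon_{\rm gen}=\frac1n\sum_\iota\mathbb E\big[\tilde f_\iota(\omega^{(T)}_\iota)-\tilde f_\iota(\omega^{(T)})\big].\tag{5}$$
The same identity holds with $\mathcal A(S^{(\iota)})$ in place of $\omega_\iota^{(T)}$. This gives both bounds on $\epsilon_{\rm gen}$. The last inequality is the triangle inequality through $\omega_\iota^{(T)}$. □

**Lemma B.2.** *The minimum in (2) exists, and $D=\Lambda I+\mathbf A\bar P$ is positive definite. Some nonzero $u\in\mathbb R^L$ with nonnegative entries satisfies $h(u)=\|Du\|$.*

*Proof.* For $\lambda\ge\lambda_0$ we have $\lambda I+\mathbf A\bar P\succeq\mathbf B\bar P\succ0$. So the admissible $\lambda$ form a nonempty closed half-line. If $\Lambda=\lambda_0$, take the coordinate vector of a layer attaining $\lambda_0$. If $\Lambda>\lambda_0$, strict inequality on the whole unit sphere would allow a smaller $\lambda$. The signs of the entries of $u$ do not matter. □

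**Lemma B.3** (One round). *Let $\|\omega\|_*^2=\omega^\top\mathbf BD^{-1}\omega$. Run round $t$ on the same fixed data from two fixed points $\omega,\omega'$. Under (3), the results satisfy*
$$\mathbb E\|\omega^+-\omega'^+\|_*\le e^{\Lambda s_t+Cs_t^2}\|\omega-\omega'\|_* .$$

*Proof.* Put $\Delta=\mathbf B^{1/2}(\omega-\omega')$. Let $\Delta_i$ and $\Delta^+$ be the corresponding differences at the points read by step $i$ and at the end of the round. There are at most $MK$ steps and the gradients are $\beta$-Lipschitz. Thus $\Delta_i$ and $\Delta^+$ both equal $\Delta+O(s_t\|\Delta\|)$.

By Assumption 4.1, the function $\varphi(w)=f(\mathbf B^{-1/2}w;z)-\frac12w^\top\mathbf B^{-1}\mathbf Aw$ has a $1$-Lipschitz gradient. Therefore
$$\mathbf B^{1/2}(g_i-g_i')=\mathbf A\Delta_i+\mathbf Bb_i,\qquad\|b_i\|\le\|\Delta_i\| .$$
Let $b_i'$ be the projection of $b_i$ onto the ball of radius $\|\Delta\|$. By (1) and (3),
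$$\Delta^+=\Delta-\frac{s_t}K\sum_iP_i(\mathbf A\Delta+\mathbf Bb_i')+O(s_t^2\|\Delta\|).$$

Draw the sample indices for all pairs $(j,k)$ in advance and condition on them. Then $b_i'$ is a function of the labels of steps $1,\dots,i$. We may therefore replace $P_i$ by $\hat P_i$ under the expectation. With $u=D^{-1}\Delta$, this gives
$$\mathbb E\langle u,\Delta^+-\Delta\rangle\le s_t\big(h(u)\|\Delta\|-\langle u,\mathbf A\bar P\Delta\rangle\big)+Cs_t^2\|\Delta\|^2 .$$
Now $h(u)\le\|Du\|=\|\Delta\|$ and $\mathbf A\bar P=D-\Lambda I$. So the bracket is at most $\Lambda\langle u,\Delta\rangle$. Expanding the square yields
$$\mathbb E\langle\Delta^+,D^{-1}\Delta^+\rangle\le(1+2\Lambda s_t+Cs_t^2)\langle\Delta,D^{-1}\Delta\rangle .$$
Jensen's inequality finishes the proof. □

## C Proof of Theorems

### C.1 Proof of Theorem 4.1

By Lemma B.1, it suffices to bound $\delta_T$ from above and $\mathcal G_T$ from below.

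#### C.1.1 Upper bound

Let $\mathcal R$ and $\mathcal R_\iota$ be the maps of round $t$ in the original and the modified run. Then
$$\omega^{(t+1)}-\omega_\iota^{(t+1)}=\big[\mathcal R(\omega^{(t)})-\mathcal R(\omega_\iota^{(t)})\big]+\big[\mathcal R(\omega_\iota^{(t)})-\mathcal R_\iota(\omega_\iota^{(t)})\big].\tag{6}$$
Lemma B.3 bounds the first bracket, conditionally on the data and the earlier rounds.

In the second bracket both runs start at the same point. Each use of $\iota$ adds a discrepancy of at most $\sigma s_t$, and the rest of the round multiplies it by at most $C$. Every step uses exactly one sample. So the norms of the second brackets, summed over $\iota$, total at most $C\sigma s_t$.

Writing $\delta_t^*$ for $\delta_t$ measured in $\|\cdot\|_*$, we obtain
$$\delta_{t+1}^*\le e^{\Lambda s_t+Cs_t^2}\delta_t^*+C\sigma s_t,\qquad\delta_0^*=0 .\tag{7}$$
The two norms are equivalent, with constants independent of the layer widths. Unrolling (7) and using (4) gives $\delta_T\le Ce^{CV_T}\sigma\Phi_\Lambda(\tau_T)$.

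#### C.1.2 Lower bound

**Extremal Hessians.** Take $u$ from Lemma B.2, scaled so that $h(u)=\|Du\|=1$. Put $w_*=Du$. For each view $\nu$, define
$$w_\nu=\frac{\mathbf B\hat P_\nu u}{\|\mathbf B\hat P_\nu u\|},\qquad W_\nu=2\frac{(w_*+w_\nu)(w_*+w_\nu)^\top}{\|w_*+w_\nu\|^2}-I,\qquad H_\nu=\mathbf A-\mathbf B^{1/2}W_\nu\mathbf B^{1/2}.$$
The matrix $W_\nu$ is symmetric and orthogonal, and $W_\nu w_\nu=w_*$. Hence $\mathbf A-\mathbf B\preceq H_\nu\preceq\mathbf A+\mathbf B$. The off-diagonal entries of $H_\nu$ are nonpositive, and they vanish unless both indices lie in the support of $u$. Moreover,
$$\frac1K\mathbb E\sum_iH_{\nu_i}\hat P_i\mathbf B^{1/2}u=\mathbf B^{1/2}\big(\mathbf A\bar Pu-h(u)w_*\big)=-\Lambda\mathbf B^{1/2}u .$$
Let $\mathbf e$ be the unit vector along $\mathbf B^{1/2}u$. Since $H_{\nu_i}$ is determined by the labels of steps $1,\dots,i$,
$$\frac1K\mathbb E\sum_iH_{\nu_i}P_i\,\mathbf e=-\Lambda\mathbf e .\tag{8}$$

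**A linear process.** Give every sample an independent uniform sign $z_\iota$. Run the protocol on $v\in\mathbb R^L$ from $v=0$. At step $i$, use the gradient $H_{\nu_i}v-\sigma z\mathbf e$, where $z$ is the sign of the chosen sample. Let $\hat v$ be the same process with $\sigma z$ replaced by $1$.

Given the algorithmic randomness, $v^{(T)}=\sigma\sum_\iota z_\iota a_\iota$ and $\hat v^{(T)}=\sum_\iota a_\iota$, with vectors $a_\iota$ that do not depend on the signs. Therefore
$$\mathbb E\Big[\frac\sigma n\sum_\iota z_\iota\langle\mathbf e,v^{(T)}\rangle\Big]=\frac{\sigma^2}n\,Q_T,\qquad Q_t:=\mathbb E\langle\mathbf e,\hat v^{(t)}\rangle .\tag{9}$$

Since $\beta\eta_i\le1/2$, we have $I-\eta_iH_{\nu_i}\ge I/2$ entrywise. Aggregation is a convex combination. So $\hat v^{(t)}$ is nonnegative and supported on the support of $\mathbf e$, which gives $\|\hat v^{(t)}\|\le C\langle\mathbf e,\hat v^{(t)}\rangle$.

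Every point read in round $t$ equals $\hat v^{(t)}+O(s_t(1+\|\hat v^{(t)}\|))$. Thus (1), (3) and (8) imply
$$Q_{t+1}\ge(1+\Lambda s_t-Cs_t^2)Q_t+s_t\big(\langle\mathbf e,\bar P\mathbf e\rangle-Cs_t\big).$$
Each step also maps $\hat v$ to a vector that is entrywise at least $\hat v/2+\eta_i\mathbf e$. This gives a second bound, $Q_{t+1}\ge(Q_t+s_t)/C$.

Use the first bound when $s_t$ is below a small constant, and the second otherwise. After enlarging $C$, both cases give
$$Q_{t+1}\ge e^{\Lambda s_t-Cs_t^2}Q_t+s_t/C .$$
By (4), $Q_T\ge C^{-1}e^{-CV_T}\Phi_\Lambda(\tau_T)$.

It remains to realize this process by losses of the form $F_j(\omega)-\sigma z\langle\mathbf e,v\rangle$, where a sample of client $j$ is a pair $(j,z)$. Such losses satisfy Assumption 4.2, and their generalization error is the left side of (9).

If $H_\nu$ depends only on the client $j$, take $F_j=\frac12v^\top H_jv$. This covers weights that do not depend on the cohort. It also covers SSL and SFL-V1, where $w_\nu$ is constant. For general SFL-V2, the loss must infer the view from the model.

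**Reading the view.** Add a coordinate $\xi_1$ to a replicated layer and a coordinate $\xi_2$ to a shared layer, both starting at $1$. Give client $j$ the loss $\frac12\theta_0\xi_1^2+\frac12\theta_j\xi_2^2$. Each coefficient lies strictly inside the curvature interval of its layer.

The values of $\xi=(\xi_1,\xi_2)$ read at a step are polynomials in $(\theta_0,\dots,\theta_M)$. Only finitely many polynomials can occur in $T$ rounds. Choose the coefficients so that distinct polynomials take distinct values.

A nonempty round multiplies $\xi_1$ by $1-c+c\prod_k(1-\eta^{(t,k)}\theta_0)$, where $c=\sum_jc_j(\mathcal C)>0$. So at local index $k$, after $t'$ nonempty rounds, $\xi_1$ has degree $t'K+k$. It therefore determines $t'$ and $k$.

The value $\xi_2$ is the product of $1-\eta^{(t,k)}\theta_j$ over all completed steps $(t,j,k)$. The step sizes $\eta^{(t,k)}$ are distinct, so unique factorization recovers this set of steps. Removing the first $t'$ nonempty rounds leaves the completed steps of the current round. Hence $j$ and $\xi$ determine the view, which we denote $\nu(j,\xi)$.

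**Placing the Hessians.** Let $\Xi_j$ be the finite set of values of $\xi$ that client $j$ can read. Choose $r_0>0$ less than half the distance between any two points of $\bigcup_j\Xi_j$. Fix a smooth $\phi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $0<\delta<1$, put $\phi(r)=\phi_0(\delta\log(r/r_0))$, with $\phi(0)=1$. Then $|r\phi'(r)|+|r^2\phi''(r)|=O(\delta)$.

For $\varepsilon\in(0,1)$, define
$$F_j(\xi,v)=\frac{\theta_0\xi_1^2+\theta_j\xi_2^2+v^\top\mathbf Av}2-\frac{1-\varepsilon}2\sum_{p\in\Xi_j}\phi\big(\|(\xi-p,v)\|\big)\,v^\top\mathbf B^{1/2}W_{\nu(j,p)}\mathbf B^{1/2}v .$$
The summands have disjoint supports. Since $\|v\|\le\|(\xi-p,v)\|$, the Hessian terms containing a derivative of $\phi$ have norm $O(\delta)$. The remaining terms lie strictly inside the curvature bounds, with a margin independent of $\delta$. So Assumption 4.1 holds for small $\delta$.

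Now replace $F_j(\omega)$ by $\lambda^2F_j(\omega/\lambda)$ and start from $\xi=(\lambda,\lambda)$. This preserves the curvature bounds. Consider the linear process with $(1-\varepsilon)W_\nu$ in place of $W_\nu$. Over $T$ rounds it is bounded independently of $\lambda$. For large $\lambda$, induction on the steps shows that every point read lies inside the region where its cutoff equals $1$. There $\xi$ evolves as described above and $v$ follows this linear process. Letting $\varepsilon\to0$ gives $\mathcal G_T\ge\sigma^2Q_T/n$.

**Identical clients.** Suppose $\hat c_i$ depends only on $(k_i,|J_i|)$, and take $\theta_1=\dots=\theta_M$. Then $\xi_2$ determines the number of completed steps for each $(t,k)$. Together with $\xi_1$, it determines $(k_i,|J_i|)$. We may therefore use one function $F$ for all clients, built on $\bigcup_j\Xi_j$, and a sample is just a uniform sign. □

### C.2 Proof of Theorem 4.2

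**(i)** Each $\hat P_i$ is a positive multiple of $\bar P$. Hence $h(u)=\|\mathbf B\bar Pu\|\le\|(\lambda_0I+\mathbf A\bar P)u\|$.

**(ii)** SSL and SFL-V1 follow from (i). For SFL-V2 we have $\mathbf A=0$ and $\lambda_0=\beta\bar m$. Also $h(u)\le\beta\bar m\|u\|$, because $\hat c_i\le1$.

**(iii)** By (i), it suffices to treat SFL-V2. Here $l=2\Lambda/\beta$ is the least nonnegative number such that, for all $u_1,u_2\ge0$,
$$h_0(u):=\frac1K\mathbb E\sum_i\sqrt{\hat c_i^2u_1^2+u_2^2}\ \le\ \sqrt{(l+\bar c)^2u_1^2+(l+\bar m)^2u_2^2}.\tag{10}$$
If $\hat c_i$ is not constant, strict convexity gives $h_0(1,1)>\sqrt{\bar c^2+\bar m^2}$. Thus $l>0$.

We have $h_0(u)\le\bar cu_1+\bar mu_2$. By Cauchy–Schwarz, (10) therefore holds whenever
$$\Big(\frac{\bar c}{l+\bar c}\Big)^2+\Big(\frac{\bar m}{l+\bar m}\Big)^2\le1 .$$
For $l=M^{1/3}$, the two terms are at most $1/(1+l^2)$ and $l^2/(1+l^2)$. This proves the upper bound.

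Under full participation with some $c_j\ge1/2$, we have $h_0(u)\ge u_1/2+(M-1)u_2$. Then (10) forces
$$\frac1{4(l+1)^2}\le1-\frac{(M-1)^2}{(l+M)^2}\le\frac{2(l+1)}M .$$
Hence $l\ge M^{1/3}/2-1$.

**(iv)** Write $m=|\mathcal C|$. The first step has $\hat c_1=\mathbb E[1/m\mid m>0]>1/M$, while a step with $|J_i|=M$ has $\hat c_i=1/M$. So $\Lambda>0$ by (iii). By symmetry, $\hat c_i$ depends only on $(k_i,|J_i|)$, so the construction with identical clients applies.

Cauchy–Schwarz and conditional Jensen give
$$h_0(u)^2\le\bar m\,\mathbb E[1/m;\,m>0]\,u_1^2+\bar m^2u_2^2 .$$
Put $\omega_M=(1-q)/(qM)$. Expanding $1/m$ around $\bar m=qM$, and using the exponentially small binomial tails, gives $\bar m\,\mathbb E[1/m;\,m>0]=1+(1+o(1))\omega_M$. Also $\bar c=1-(1-q)^M$. Hence $l\le(1+o(1))\omega_M/2$.

For the lower bound, let $\mathbb E^*=\frac1{K\bar m}\mathbb E\sum_i$, which is a probability average over steps. The variable $X=\bar m\hat c_i/\bar c$ satisfies $\mathbb E^*X=1$. Fix $\varepsilon>0$ and take $u=(\varepsilon/\bar c,1/\bar m)$. The convex function $\sqrt{1+\varepsilon^2X^2}$ has second derivative at least $\varepsilon^2(1+4\varepsilon^2)^{-3/2}$ on $[0,2]$. Therefore
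$$h_0(u)^2\ge1+\varepsilon^2+\frac{\varepsilon^2}{(1+4\varepsilon^2)^{3/2}}\,\mathbb E^*[(X-1)^2;\,X\le2].$$
The square of the right side of (10) is $1+\varepsilon^2+(2\varepsilon^2+o(1))l$.

In sweep order, all steps with $k\ge1$ have $\hat c_i=1/m$. The central limit theorem and Fatou's lemma give
$$\mathbb E^*[(X-1)^2;\,X\le2]\ge\Big(\frac{K-1}K-o(1)\Big)\omega_M .$$
Let $M\to\infty$ and then $\varepsilon\to0$. □

### C.3 Proof of Theorem 4.3

**(i)** Gradient steps are non-expansive, and so are their compositions and convex combinations. Thus the first bracket of (6) does not increase the distance. Each use of $\iota$ adds at most $\sigma\eta_i$ to the second bracket in SSL, and at most $\sigma c_j\eta_i$ in SFL-V1. Lemma B.1 gives the upper bounds.

For the scalar loss $-\sigma z\omega$ started at $0$, Equation (1) gives $\omega^{(T)}=\sigma\sum\eta_iP_iz_i$, summed over all steps, where $z_i$ is the sign used at step $i$. Also $R-R_S=\frac\sigma n\sum_\iota z_\iota\,\omega$. Taking expectations gives equality in both bounds. By linearity, the error of an averaged iterate is the average of these errors.

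**(ii)** We use the norm $\|\omega\|_\theta^2=\theta\|x\|^2+\|y\|^2\ge\|\omega\|^2$. For two runs within a round, put
$$\mathcal E=\sum_{j\in\mathcal C}\rho_j\|\Delta x_j\|^2+\|\Delta y\|^2 .$$
Suppose a step of client $j$ uses the same loss in both runs, with gradient difference $g$. By co-coercivity and $\rho_j\le1$, it decreases $\mathcal E$ by at least $\gamma_0\rho_j\eta\|g\|^2$, where $\gamma_0=2/\beta-\eta_{\max}$.

*First bracket of (6).* Let $(\Delta x,\Delta y)$ be the initial difference, and write the final difference of copy $j$ as $\Delta x-d_j$. By Cauchy–Schwarz, $\|d_j\|^2\le s_t\sum\eta\|g\|^2$, where the sum is over the steps of client $j$. Put $E_j=\|d_j\|^2-2\langle\Delta x,d_j\rangle$. The decrease of $\mathcal E$ and Jensen's inequality give, respectively,
$$\|\Delta y^+\|^2-\|\Delta y\|^2\le-\sum_j\rho_j\Big(E_j+\frac{\gamma_0}{s_t}\|d_j\|^2\Big),\qquad\|\Delta x^+\|^2-\|\Delta x\|^2\le\sum_jc_jE_j .$$
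Add $\theta$ times the second inequality to the first, and use $\theta c_j-\rho_j=\rho_jr_j$:
$$\|\Delta^+\|_\theta^2-\|\Delta\|_\theta^2\le\sum_j\rho_j\Big(2|r_j|\,\|\Delta x\|\,\|d_j\|-\frac\gamma{s_t}\|d_j\|^2\Big)\le\frac{s_t}\gamma\sum_j\rho_jr_j^2\,\|\Delta x\|^2 .$$
Hence $\mathbb E\|\Delta^+\|_\theta\le e^{\chi^2s_t/(2\gamma)}\|\Delta\|_\theta$.

*Second bracket of (6).* Here $\mathcal E$ starts at $0$. Each use of $\iota$ increases $\sqrt{\mathcal E}$ by at most $\sigma\eta_i$, and no other step increases it. After aggregation, Jensen's inequality gives $\|\Delta^+\|_\theta^2\le(1+r_+)\mathcal E$. The expected sum of the norms over $\iota$ is thus at most $\sqrt{1+r_+}\,\sigma\bar ms_t$.

Unroll the resulting recursion. For $\lambda\ge0$ we have $\sum_ts_te^{\lambda(\tau_T-\tau_{t+1})}\le\Phi_\lambda(\tau_T)$, so Lemma B.1 gives the claim.

**(iii)** Take $\theta=1/c_{\max}$ in (ii). Then every $r_j$ is zero. □

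### C.4 Proof of Theorem 4.4

Throughout, $t_0=\lceil T^{a/(1+a)}\rceil$, so that $(T/t_0)^a\asymp t_0$.

#### C.4.1 Upper bound

A $G$-Lipschitz loss satisfies Assumption 4.2 with $\sigma=2G$. Split each term of (5) according to whether $\iota$ is used before round $t_0$.

At most $MKt_0$ samples are used before that round. Each contributes at most $2$ to the sum if the loss is bounded. Each contributes at most $4G^2M\tau_T$ if the loss is Lipschitz.

On the event that $\iota$ is unused before round $t_0$, the two runs agree at that round. The event is independent of the later rounds, so (7) holds from $t_0$ onward with its indicator inserted. These terms total at most
$$C\sigma^2\Phi_\Lambda(\tau_T-\tau_{t_0})\le C(T/t_0)^a\le Ct_0 .$$
Dividing by $n$ proves (i).

#### C.4.2 Lower bound

The instance records the early samples, writes them into a small code vector, and lets the protocol amplify that vector.

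**Setup.** We use one replicated and one shared layer, which by (10) does not change $\Lambda$. Take the $2\times2$ matrices $H_j$ and the vector $\mathbf e$ from Appendix C.1.2. Under full participation, (8) holds for every order of the clients, without the expectation. Both entries of $\mathbf e$ are positive, because $\Lambda>0$ rules out equality in (10) on a coordinate axis.

Put $\varepsilon=1/\log T$ and $\kappa=\varepsilon^4$. A sample of client $j$ is a pair $(j,z)$, with a *tag* $z$ uniform on $[d]$ and $d\ge2n$. The replicated block is $X\in\mathbb R^{2^d}$. The shared block is $(\xi_1,\xi_2,U,Y)\in\mathbb R\times\mathbb R\times\mathbb R^d\times\mathbb R^{2^d}$. Initially $\xi_1=\xi_2=1$ and all other coordinates are zero. No constant below depends on $d$.

Let $\pi_t$ be the product of $1-\beta\varepsilon\eta_i/2$ over all steps before round $t$. Since $\varepsilon\tau_T=O(1)$, there is a constant $p_0>0$ with $\pi_t\ge p_0$ for $t\le T$. Also $\pi_{2t_0}-\pi_{3t_0}\asymp\varepsilon$ and $\pi_{3t_0}-\pi_{4t_0}\asymp\varepsilon$. We need the following maps.

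- Smooth monotone gates $\psi_1,\psi_2:\mathbb R\to[0,1]$, with first derivatives $O(\varepsilon^{-1})$ and second derivatives $O(\varepsilon^{-2})$. The gate $\psi_1$ is $1$ above $\pi_{2t_0}$ and $0$ below $\pi_{3t_0}$. The gate $\psi_2$ is $0$ above $\pi_{3t_0}$ and $1$ below $\pi_{4t_0}$.
- A map $\Theta(\xi_2,U)$ with bounded first and second derivatives that equals $U/\xi_2$ near $\{p_0\le\xi_2\le1,\ \|U\|\le1\}$. It is obtained with smooth cutoffs in $\xi_2$ and $\|U\|^2$.
- The map $\varsigma(Y)=Y/\sqrt{1+\|Y\|^2}$, which is bounded along with its first two derivatives.
- The map $\Psi(\vartheta)=\bigotimes_{z=1}^d(\cos\vartheta_z,\sin\vartheta_z)\in\mathbb R^{2^d}$.

The vectors $\Psi$, $\partial_z\Psi$ and $\partial_z\partial_{z'}\Psi$ (for $z<z'$) are orthonormal, and $\partial_z^2\Psi=-\Psi$. So the first and second derivatives of $\Psi$ along a unit vector have norm at most $\sqrt3$. Let $\Pi_z$ project the $z$-th tensor factor onto its second coordinate. Then $\|\Pi_z\Psi(\vartheta)\|^2=\sin^2\vartheta_z$.

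**The loss.** Define
$$\Gamma(\omega;z)=\psi_1(\xi_1)\sin U_z+\frac{\psi_2(\xi_1)}{t_0^2}\big\langle\Psi(t_0\Theta(\xi_2,U)),\varsigma(t_0Y)\big\rangle+\frac{\|\Pi_zX\|^2+\|\Pi_zY\|^2}2,$$
$$F(\omega;j,z)=\frac{1-\varepsilon}2\sum_{p=1}^{2^d}(X_p,Y_p)H_j(X_p,Y_p)^\top+\frac{\beta\varepsilon}4\|\omega\|^2-\kappa\,\Gamma(\omega;z).$$
By the chain rule, $\|\nabla^2\Gamma\|=O(\varepsilon^{-2})$ everywhere. For large $T$ we have $\kappa\|\nabla^2\Gamma\|\le\beta\varepsilon/2$, so $F$ is convex and $\beta$-smooth. Also $\|\nabla F(\omega^{(0)})\|=O(\varepsilon)\le G$.

Let $f(\omega)=\inf_w\{F(w)+G\|\omega-w\|\}$. Its convex conjugate is $F^*$ plus the indicator of the ball of radius $G$, and this is $1/\beta$-strongly convex. Hence $f$ is convex, $\beta$-smooth and $G$-Lipschitz. It agrees with $F$ in value and gradient wherever $\|\nabla F\|\le G$.

We first follow the run on $F$, assuming that all $n$ tags are distinct and no sample is drawn twice. Every step then sees a new tag.

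**Rounds $t<3t_0$.** By induction, $X=Y=0$ and $\xi_1=\xi_2>\pi_{3t_0}$ at every step. Indeed, $U_z=0$ for the current tag, so the only nonzero derivative of $\Gamma$ is the one in $U_z$. The step multiplies $(\xi_1,\xi_2,U)$ by $1-\beta\varepsilon\eta_i/2$ and sets $U_z=\kappa\eta_i\psi_1(\xi_1)$. Since $\sum\eta_i^2=O(1)$, we have $\|U\|=O(\kappa)$.

Let $\vartheta=t_0U/\xi_2$ at the start of round $3t_0$. The $MKt_0$ tags seen in rounds $t_0\le t<2t_0$ have $\vartheta_z\asymp\kappa$. Tags not yet seen have $\vartheta_z=0$. Therefore
$$\sum_z\sin^2\vartheta_z\ge\kappa^2t_0/C .\tag{11}$$

**Rounds $t\ge3t_0$.** We claim that the following properties persist:

- $\xi_2$ is the running product defining $\pi_t$, and $\xi_1\le\xi_2$.
- $t_0U/\xi_2=\vartheta$.
- Every pair $(X,Y)$ that is read equals $(v_1\Psi(\vartheta),v_2\Psi(\vartheta))$ for some $v_1,v_2\ge0$.

Assume them at the current step. The first term of $\Gamma$ has zero gradient because $\xi_1\le\pi_{3t_0}$. The third has zero gradient because the current tag has $\vartheta_z=0$.

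The second term has zero gradient in $(\xi_2,U)$, because the first derivatives of $\Psi$ are orthogonal to $\Psi$. Its derivative in $\xi_1$ is nonpositive, so it can only lower $\xi_1$. The total lowering is $O(\kappa\tau_T/(\varepsilon t_0^2))=o(1)$. Its gradient in $Y$ is parallel to $\Psi(\vartheta)$.

Consequently $v=(v_1,v_2)$ follows SFL-V2 with gradients
$$\Big((1-\varepsilon)H_j+\frac{\beta\varepsilon}2I\Big)v-(0,b_i)^\top,\qquad b_i=\frac\kappa{t_0}\cdot\frac{\psi_2(\xi_1)}{(1+t_0^2v_2^2)^{3/2}}\in\Big[0,\frac\kappa{t_0}\Big].$$
The matrix has nonpositive off-diagonal entries, and $\beta\eta_i\le1$ for large $T$. So $v$ stays nonnegative, which proves the claim.

**Growth of the code.** Put $Q_t=\langle\mathbf e,v^{(t)}\rangle\asymp\|v^{(t)}\|$, so that $Q_{3t_0}=0$. By (1), (3) and (8),
$$Q_{t+1}=\big(1+\Lambda s_t+O(\varepsilon s_t+s_t^2)\big)Q_t+\mathbf e_2\sum_i\eta_ib_i+O(\kappa s_t^2/t_0).$$
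Since $\varepsilon\tau_T=O(1)$, the product of the leading factors from round $t$ to round $t'$ is $\asymp(t'/t)^a$. Using $s_t\asymp1/t$ and $b_i\le\kappa/t_0$, we obtain
$$Q_t\le C\frac\kappa{t_0}\Big(\frac t{t_0}\Big)^a\le C\kappa\qquad(3t_0\le t\le T).$$

For large $T$, the first inequality gives $t_0v_2\le1$ throughout the rounds $4t_0\le t<5t_0$. In those rounds $\psi_2=1$, so $b_i\ge\kappa/(3t_0)$. Their step sizes have a sum of order $1$. Hence
$$Q_T\ge\frac\kappa{t_0}\Big(\frac T{t_0}\Big)^a\Big(\frac1C-\frac C{t_0}\Big),$$
and so $\|v^{(T)}\|\asymp\kappa$.

At every point visited, and for every pair $(j,z)$, these estimates give $\|\nabla F\|=O(\varepsilon)\le G$. Thus $f$ produces the same run and the same final loss values as $F$.

**From the code to generalization.** At $\omega^{(T)}$, only the last term of $\Gamma$ depends on the tag. Every tag with $\vartheta_z\ne0$ occurs exactly once in $S$. By (11),
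$$R(\omega^{(T)})-R_S(\omega^{(T)})=\frac\kappa2\|v^{(T)}\|^2\Big(\frac1n-\frac1d\Big)\sum_z\sin^2\vartheta_z\ \ge\ \frac{\kappa^5t_0}{Cn}.\tag{12}$$

It remains to bound the two excluded events. All losses have the same value at $\omega^{(0)}$, and $\|\omega^{(T)}-\omega^{(0)}\|\le GM\tau_T$ always holds. So $|\tilde f_\iota(\omega^{(T)})|\le2G^2M\tau_T$ for every $\iota$. The contribution of coinciding tags therefore tends to zero as $d\to\infty$.

Whether a sample is drawn twice depends only on the algorithmic randomness. This event has probability at most $M(KT)^2/\min_jN_j=O(1/T)$. Given the algorithmic randomness, at most $MKT$ samples are used, and the unused ones contribute zero in expectation. So the event contributes $O(\log T/n)$, which is negligible compared with (12).

Since $\kappa^5=\log^{-20}T$, taking $d$ large proves (ii). □
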